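\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\textit{Proof\,:}}{ $\square$\medskip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lower bounds beyond the Moore bound on the size of trapping sets with $b/a<1$ in LDPC codes of girth at least 10}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the size $a$ of an $(a,b)$ trapping set with $\frac ba<1$ in an LDPC code of girth $g$ whose column weights are at least $\gamma$. The trapping set need not be elementary. The Moore bound for irregular graphs gives $a>M$, where $M$ is the Moore number for degree $\gamma-1$ and girth $g/2$. For all $\gamma\geq4$ and $g\geq10$ we prove that $a>(1+\gamma^{-2})M-\frac{2}{\gamma-3}$. For each fixed $\gamma$ and large $g$, this improves the Moore bound by a constant factor. The result follows from a stability theorem: a graph of average degree at least an integer $d\geq3$ whose order is close enough to the Moore bound is $d$-regular. For $g=10$ and all $\gamma\geq3$ we obtain $a\geq(\gamma-1)^2+\lfloor\frac{\gamma-1}{2}\rfloor+2$, which is attained for $\gamma=3,5,7$. For $g=12$ and sufficiently large $\gamma$ we obtain $a\geq(\gamma-1)(2\gamma-3)$.
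\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} error floor of a low-density parity-check (LDPC) code is largely governed by small subgraphs of its Tanner graph, called trapping sets. An $(a,b)$ trapping set has $a$ variable nodes and $b$ check nodes of odd degree. It is an elementary trapping set (ETS) if no check node has degree above two. Those with $\frac ba<1$ are regarded as the most harmful, and a lower bound on their size tells a search algorithm where to begin.

Let $\gamma$ be the column weight and $g$ the girth. In \cite{AS}, Amirzade and Sadeghi show that an ETS with $\frac ba<1$ satisfies $a\geq2\gamma-1$ for $g=8$, which is tight, and $a\geq(\gamma-1)^2+1$ for $g=10$. For $g=2(2k+1)$ and $g=2(2k+2)$ they obtain $a>(\gamma-2)^k$ and $a>2(\gamma-2)^k$, respectively. Bounds for a prescribed $b$ are given in \cite{HB}, and small trapping sets are built from cages in \cite{DB}. In \cite{Xiong,Zhao}, the bounds for girths 6 and 8 are sharpened under extra restrictions on short cycles. The strongest bound we know for arbitrary $\gamma$ and $g$ comes from the Moore bound for irregular graphs of Alon, Hoory and Linial \cite{AHL}; the Moore bound was applied to LDPC codes in \cite{Chil}. It gives $a>M=M(\gamma-1,g/2)$, with $M$ as in (\ref{moore}) below. Using the exact average degree in that theorem adds only $O(g)$ to $M$. For graphs of minimum degree $d$, Garbe \cite{Garbe} recently improved the Moore bound by $(1-o(1))d/8$ for girth 7 and by $\Omega(d^{3/5})$ for girth 11. Such results do not apply directly here, since a trapping set only controls an average degree.

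In this paper we prove the following bounds. They hold for all trapping sets with $\frac ba<1$, elementary or not, in any code whose column weights are at least $\gamma$.
\begin{itemize}
\item For $\gamma\geq4$ and every $g\geq10$, we have $a>(1+\gamma^{-2})M-\frac2{\gamma-3}$ (Theorem \ref{main}). For fixed $\gamma$, the gain over $M$ is thus exponential in $g$.
\item For $\gamma\geq3$ and $g\geq10$, we have $a\geq M(\gamma-1,5)+\lfloor\frac{\gamma-1}2\rfloor+1$ (Theorem \ref{ten}). This is attained for $\gamma=3,5,7$.
\item For sufficiently large $\gamma$ and $g\geq12$, we have $a\geq M(\gamma-1,6)+\gamma-3$ (Theorem \ref{twelve}). When $\gamma-1$ is a prime power, this is within $\gamma$ of the true minimum.
\end{itemize}
If all vertices have degree at least $d$ and one has larger degree, a gain over the Moore bound follows by counting from that vertex, as is done for biregular cages \cite{Downs}. The difficulty in our setting is that vertices of small degree may cancel this gain. We show that they cannot do so everywhere.

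Section II translates the problem into graph theory. Section III proves an inequality on degrees which does not involve the girth. Sections IV and V treat girths 10 and 12. Section VI combines the inequality of Section III with the girth condition to prove the general bound, and Section VII concludes.

\section{Preliminaries}
Graphs are finite and simple. A graph $G$ has $n$ vertices, $m$ edges, adjacency matrix $A$ and diagonal degree matrix $D$. We write $w\sim v$ for adjacency. The \emph{normal graph} of an ETS has the variable nodes as vertices and the check nodes of degree two as edges. Conversely, a graph of maximum degree at most $\gamma$ and girth $h$ is the normal graph of an $(n,n\gamma-2m)$ ETS with column weight $\gamma$ and girth $2h$.

Throughout, $d=\gamma-1\geq2$ is an integer and $q=d-1$.

\begin{Definition}
The Moore numbers are
\begin{equation}\label{moore}
M(d,2k+1)=1+d\sum_{i=0}^{k-1}(d-1)^i,\qquad M(d,2k)=2\sum_{i=0}^{k-1}(d-1)^i .
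\end{equation}
\end{Definition}

\begin{Definition}
For a vertex $v$ put $x_v=\deg v-d$ and $t_v=\sum_{w\sim v}x_w$. Let $V_+$ and $V_-$ be the sets of vertices with $x_v>0$ and $x_v<0$. For $v\in V_-$ write $y_v=-x_v$. The \emph{surplus} of $G$ is $s=\sum_vx_v=2m-dn$. We call $G$ \emph{critical} if it is connected, $s\in\{1,2\}$, and $y_v\leq q/2$ for all $v\in V_-$.
\end{Definition}

We drop the subscript $v$ when a single vertex is under discussion, and we write $x^+=\max(x,0)$.

\begin{lemma}\label{reduce}
$(i)$ If a Tanner graph of girth at least $2h\geq 6$ with column weights at least $\gamma$ has an $(a,b)$ trapping set with $b<a$, then there is a graph on $a$ vertices with girth at least $h$ and positive surplus.

$(ii)$ Every graph with positive surplus has a critical subgraph.
\end{lemma}
\begin{pf}
$(i)$ At each check node, split its neighbours in the trapping set into pairs, leaving one out if their number is odd. Join the two nodes of each pair. This gives at least $(a\gamma-b)/2$ edges, so $s\geq a-b>0$. A cycle of length $\ell\geq2$ yields a closed trail of length $2\ell$ in the Tanner graph, so $\ell\geq h$. For an ETS this graph is the normal graph.

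$(ii)$ Take a minimal subgraph with positive surplus. The surplus is additive over components, falls by 2 when an edge is deleted, and does not fall when a vertex of degree at most $d/2$ is deleted. So this subgraph is connected, has $s\leq 2$, and has all degrees at least $(d+1)/2$.
\end{pf}

\section{A degree inequality which is independent of the girth}
In this section $d\geq3$. For a connected graph define
\[
K(u,v)=q^{-\dist(u,v)},\qquad U(v)=\sum_uK(u,v)\,x_u .
\]
Section VI shows that $U(v)$ bounds the excess over the Moore number from below. Here we show that $U$ is bounded away from zero at some vertex. The idea is to average $U$ against an equilibrium measure of $V_+$. Such measures come from classical potential theory, and for exponential distance kernels they appear in the theory of maximum diversity \cite{LM}. The operator behind (\ref{sub}) is the Ihara--Bass matrix, which was used in \cite{HKM} to reprove the Moore bound.

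\begin{Proposition}\label{pot}
Let $d\geq3$, and let $G$ be a connected graph with $s\geq0$ which is not $d$-regular. Then some vertex $v$ satisfies
\[
U(v)\geq c:=\frac{d-2}{d^2-d-1}.
\]
\end{Proposition}
\begin{pf}
The set $V_+$ is nonempty. Choose $\mu$ to minimize $\mu^TK\mu-2\sum_v\mu_v$ among the nonnegative vectors supported on $V_+$. A minimizer exists because $\mu^TK\mu\geq\sum_v\mu_v^2$ for such vectors. Put $\varphi=K\mu$. The first-order conditions say that
\begin{equation}\label{kkt}
\varphi_v\geq1\ \text{ for } v\in V_+,\qquad \varphi_v=1\ \text{ if }\mu_v>0 .
\end{equation}
In particular $\mu\neq0$, $\varphi>0$ everywhere, and $\mu_v\leq1$. With $Y=\sum_{u\in V_-}y_u$ we get
\begin{equation}\label{mass}
\sum_v\mu_v\leq|V_+|\leq s+Y .
\end{equation}

Let $\kappa=1-1/q$. If $u\neq v$, one neighbour of $u$ is at distance $\dist(u,v)-1$ from $v$, and the others are at distance at most $\dist(u,v)+1$. Hence
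\[
\sum_{w\sim u}K(w,v)\geq\Big(q+\frac{\deg u-1}{q}\Big)K(u,v)=(\deg u-\kappa x_u)K(u,v).
\]
Multiplying by $\mu_v$ and summing over $v$ gives
\begin{equation}\label{sub}
\sum_{w\sim u}(\varphi_u-\varphi_w)\leq\kappa x_u\varphi_u\qquad\text{whenever }\mu_u=0 .
\end{equation}
This covers every $u\in V_-$ and, by (\ref{kkt}), every $u$ with $\varphi_u>1$.

Put $\psi_u=(1-1/\varphi_u)^+$, which is a nondecreasing function of $\varphi_u$. Multiplying (\ref{sub}) by $\psi_u$ and summing over $u$ gives
\[
\kappa\sum_ux_u(\varphi_u-1)^+\geq\sum_{\text{edges }uw}(\varphi_w-\varphi_u)(\psi_w-\psi_u).
\]
Every term on the right is nonnegative. We assign each nonzero term to the end with the smaller value of $\varphi$, and keep only the terms assigned to $V_-$. By (\ref{kkt}),
\[
\sum_ux_u\varphi_u=s+\sum_ux_u(\varphi_u-1)^++\sum_{u\in V_-}y_u(1-\varphi_u)^+ .
\]
Therefore
\begin{equation}\label{split}
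\kappa\Big(\sum_ux_u\varphi_u-s\Big)\geq\sum_{u\in V_-}\Gamma_u,
\end{equation}
where
\[
\Gamma_u=\kappa y_u(1-\varphi_u)^++\sum_{w\sim u,\ \varphi_w>\varphi_u}(\varphi_w-\varphi_u)(\psi_w-\psi_u).
\]

Fix $u\in V_-$. By (\ref{sub}), $\sum_{w\sim u}(\varphi_w/\varphi_u-1)\geq\kappa y$. So we can choose numbers $\alpha_w$, for $w\sim u$, with $0\leq\alpha_w\leq(\varphi_w/\varphi_u-1)^+$ and $\sum_w\alpha_w=\kappa y$. If $\alpha_w>0$, then $\varphi_w-\varphi_u\geq\alpha_w\varphi_u$ and $\varphi_u\psi_w\geq\varphi_u-\frac1{1+\alpha_w}$. Also $\varphi_u\psi_u=(\varphi_u-1)^+$. Hence
\[
\Gamma_u\geq\sum_{w\sim u}\alpha_w\Big((1-\varphi_u)^++\varphi_u-\frac{1}{1+\alpha_w}-(\varphi_u-1)^+\Big)=\sum_{w\sim u}\frac{\alpha_w^2}{1+\alpha_w}.
\]
By the Cauchy--Schwarz inequality and $y\geq1$,
\[
\Gamma_u\geq\frac{(\kappa y)^2}{\deg u+\kappa y}=\frac{\kappa^2y^2}{d-y/q}\geq\frac{\kappa^2y}{d-1/q}=\kappa cy .
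\]
Since $K$ is symmetric, $s\geq0$ and $c<1$, inequalities (\ref{split}) and (\ref{mass}) give
\[
\sum_v\mu_vU(v)=\sum_ux_u\varphi_u\geq s+cY\geq c\sum_v\mu_v .
\]
So $U(v)\geq c$ for some $v$.
\end{pf}

\section{Lower bounds for LDPC codes with girth 10}
The inequality $m\leq\frac12n\sqrt{n-1}$ for graphs of girth at least five \cite{GKL} gives $a\geq d^2+2$. We improve this by $\lfloor d/2\rfloor$. Path counts which take irregular degrees into account were used by Backelin \cite{Back} to settle individual orders below 50. We use a weighted count which works for every $d$.

\begin{Theorem}\label{ten}
Let $d\geq2$. A graph of girth at least 5 and average degree greater than $d$ has at least $d^2+\lfloor d/2\rfloor+2$ vertices. Consequently, if an LDPC code has girth at least 10 and column weights at least $\gamma\geq3$, then every $(a,b)$ trapping set with $\frac ba<1$ satisfies
\[
a\geq(\gamma-1)^2+\Big\lfloor\frac{\gamma-1}2\Big\rfloor+2 .
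\]
\end{Theorem}
\begin{pf}
By Lemma \ref{reduce}, it suffices to rule out a critical graph of girth at least 5 with $n\leq d^2+1+\lfloor d/2\rfloor$. Put $r=\lceil d/2\rceil$, so that $y\leq r-1$ on $V_-$.

Exactly $1+\sum_{w\sim v}\deg w=1+d^2+dx_v+t_v$ vertices lie within distance two of $v$. So the number of vertices farther away is at most
\[
f_v:=\lfloor d/2\rfloor-dx_v-t_v\geq0 .
\]
For a vertex of $V_+$ write $z=x-1$. Then
\begin{equation}\label{tplus}
-t=r+dz+f .
\end{equation}
Moreover $dx-d/2\leq-t\leq(d+x)(d-1)/2$. This gives $x(d+1)\leq d^2$, so $x\leq d-1$.

Let $F$ be the 0--1 matrix of pairs at distance greater than two. By the girth condition, $I+A+A^2-D+F$ is the all-one matrix. Evaluating its quadratic form at $x$ gives
\[
s^2=\sum_v\big(t_v^2+x_vt_v-(d-1+x_v)x_v^2\big)+x^TFx .
\]
Only pairs with one end in $V_+$ and the other in $V_-$ contribute negatively to $x^TFx$. Hence $x^TFx\geq-(d-1)\sum_vx_v^+f_v$. We also have
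\begin{equation}\label{sumt}
\sum_vt_v=\sum_vx_v(d+x_v).
\end{equation}
Combining these relations gives $\sum_v\Phi_v\leq s^2$, where
\[
\Phi=t(t+x-1)+x-x(x-1)(x+d-1)-(d-1)x^+f .
\]
We compare $\Phi$ with $(r^2+1)x$.
\begin{itemize}
\item If $x=0$, then $\Phi=t(t-1)\geq0$, since $t$ is an integer.
\item If $x=z+1\geq1$, then (\ref{tplus}) gives
\[
t(t+z)\geq(r+dz)(r+(d-1)z)+(2r+(2d-1)z)f,
\]
and the last term is at least $(d-1)xf$. Thus
\[
\Phi-(r^2+1)x\geq z\big[(2d-1-r)r+d(d-1)z-x(z+d)\big]\geq0 .
\]
Indeed, for $z\geq1$ the bound $x\leq d-1$ gives $d(d-1)z-x(z+d)\geq-(d-1)$, while $(2d-1-r)r\geq d-1$.
\item If $x=-y<0$, then
\begin{equation}\label{neg}
\Phi-(r^2+1)x=t(t-y-1)+y\big[r^2-(y+1)(d-1-y)\big].
\end{equation}
\end{itemize}

Suppose first that $d=2r-1$, so $r\geq2$. The integers $y+1$ and $d-1-y$ have sum $2r-1$, so the bracket in (\ref{neg}) is at least $r$. Also $t(t-y-1)\geq-(y+1)^2/4\geq-yr$. Hence $\Phi\geq(r^2+1)x$ at every vertex. Summing gives $s^2\geq5s$, which is impossible for $s\in\{1,2\}$.

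Suppose now that $d=2r$. Then $s$ is even, so $s=2$. We first show that $|V_-|\geq4$. By (\ref{tplus}), a vertex of $V_+$ has $-t\geq r(2x-1)$. Since $y\leq r-1$, it has at least $2x$ neighbours in $V_-$. So we may assume that $x=1$ on $V_+$. Then $|V_+|=2+\sum_{V_-}y\geq4$. Each vertex of $V_+$ is adjacent to a pair in $V_-$, and these pairs are distinct because there is no 4-cycle. Thus $\binom{|V_-|}2\geq4$, and the claim follows.

Put $\Psi=\Phi-t+x(d+x)+1$ and $\lambda=r^2+3r+3$. By (\ref{sumt}),
\[
\sum_v\Psi_v\leq4+n\leq4r^2+r+5 .
\]
If $x=0$, then $\Psi=(t-1)^2\geq0$. If $x\geq1$, then (\ref{tplus}) gives $1-t\geq(r+1)x$, and $x(d+x)\geq(2r+1)x$, so $\Psi\geq\lambda x$. If $x=-y$, put $j=r-1-y$. The bracket in (\ref{neg}) equals $j^2$, and $t(t-y-2)+1\geq-y-y^2/4$. Therefore
\[
\Psi-\lambda x=t(t-y-2)+1+y(j^2+r+2+y)\geq y(j^2+r+1)\geq j^2+y^2\geq\frac{(r-1)^2}2 .
\]
Summing over all vertices yields
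\[
4r^2+r+5\geq2\lambda+2(r-1)^2=4r^2+2r+8,
\]
a contradiction.
\end{pf}

For $\gamma=3,5,7$ the theorem gives $a\geq7,20,41$, and the following normal graphs attain these values.
\begin{itemize}
\item For $\gamma=3$, join two vertices by internally disjoint paths of lengths $2,3,3$. This gives a $(7,5)$ ETS, as in \cite{AS}.
\item For $\gamma=5$, take the Robertson graph in the following form. Start with a cycle on $\mathbb Z_{12}$. Add vertices $u_0,\dots,u_3$ and $w_0,w_1,w_2$, join each $i\in\mathbb Z_{12}$ to $u_{i\bmod4}$ and $w_{i\bmod3}$, and add the edges $u_0u_2$ and $u_1u_3$. Now join one new vertex to $w_0,w_1,w_2$. The result has girth 5, maximum degree 5 and 41 edges, so it gives a $(20,18)$ ETS.
\item For $\gamma=7$, the Hoffman--Singleton graph has a subgraph with 41 vertices and 124 edges \cite{Back}. This gives a $(41,39)$ ETS.
\end{itemize}
For small $\gamma$, the lower bound can also be read from the exact extremal numbers in \cite{GKL,Back}. These show that it is not always attained. For $\gamma=4$ it gives $a\geq12$, but a graph of girth at least 5 on 12 vertices has at most 18 edges, so in fact $a\geq13$. In particular, the $(12,10)$ ETS reported in \cite{AS}, which would need 19 edges, cannot have girth 10.

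\section{Lower bounds for LDPC codes with girth 12}
Here the Moore number is $2\theta$, where $\theta=d^2-d+1$. We first treat bipartite graphs, for every $d$. We then reduce the general case to the bipartite one when $d$ is large.

\subsection{Bipartite graphs}
\begin{Proposition}\label{bip}
Let $d\geq2$. A bipartite graph without 4-cycles and with average degree greater than $d$ has at least $2d^2-d$ vertices.
\end{Proposition}
\begin{pf}
Suppose not, and pass to a critical subgraph. Let its parts $V_1,V_2$ have sizes $n_i=\theta+e_i$, with $\Delta=e_2-e_1\geq0$. Then $e_1+e_2\leq q-2$. The sums $s_i=\sum_{V_i}x_v=m-dn_i$ are
\[
s_1=\frac{s+d\Delta}2,\qquad s_2=\frac{s-d\Delta}2 .
\]
Counting pairs in $V_1$, and using $x^2+x\geq0$, we get
\[
n_1(n_1-1)\geq\sum_{v\in V_2}(d+x_v)(q+x_v)\geq n_2dq+2qs_2=n_1dq+qs .
\]
Hence $e_1\geq1$. It follows that $q\geq4$, $\Delta\leq q-4$, $e_2\leq q$ and $n_2\leq d^2$.

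For $v\in V_i$, exactly $f_v=e_i-qx_v-t_v$ vertices of $V_i$ are at distance greater than two from $v$. On $V_+$ we have $qx-q\leq-t\leq(d+x)q/2$, so $x\leq d+2$.

Let $F$ be the 0--1 matrix of pairs in the same part at distance greater than two. The matrix $I+A^2-D+F$ has entry 1 for pairs in the same part and 0 for all other pairs. As in Theorem \ref{ten}, its quadratic form at $x$ gives
\[
s_1^2+s_2^2\geq\sum_v\big(t_v^2-(q+x_v)x_v^2-qx_v^+f_v\big).
\]
Put $\tau_v=t_v$ on $V_1$ and $\tau_v=t_v-s_1/d$ on $V_2$. We have $\sum_{V_2}t_v=\sum_{V_1}x_v(d+x_v)\geq ds_1$, $s_1>0$ and $n_2\leq d^2$. Hence $\sum_{V_2}\tau_v^2\leq\sum_{V_2}t_v^2-s_1^2$. Therefore
\begin{equation}\label{bipsum}
\sum_v\Phi_v\leq s_2^2,\qquad\text{where }\ \Phi=\tau^2-(q+x)x^2-qx^+f .
\end{equation}

Let $p_1=(q+2+\Delta)/2$, $p_2=(q+2)/2$ and $\lambda_i=p_i^2-d$. Then
\[
q/2\leq p_i\leq q,\qquad \lambda_2=q^2/4,\qquad\lambda_1\geq\lambda_2+d\Delta/2 .
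\]
We claim that $\Phi\geq\lambda_ix$ on $V_i$. For $x=-y\leq0$ this follows from $y(q-y)\leq q^2/4$.

Let $x=z+1\geq1$. The inequalities $e_1\leq(q-2-\Delta)/2$, $e_2\leq(q-2+\Delta)/2$ and $s_1/d\geq\Delta/2$ give $-\tau\geq p_i+qz+f$. So $\tau^2\geq(p_i+qz)^2+qxf$, and
\[
\Phi-\lambda_ix\geq z\big[2p_iq-p_i^2+q^2z-x(x+d)\big].
\]
For $z\geq1$ the bracket is nonnegative, because
\[
2p_iq-p_i^2+q^2z\geq q^2\big(x-\tfrac12\big)\geq\tfrac34q^2x\geq(2q+4)x\geq x(x+d).
\]
This proves the claim.

Now (\ref{bipsum}) gives
\[
s_2^2\geq\lambda_1s_1+\lambda_2s_2\geq\frac{q^2s}4+\frac{d\Delta s_1}2 .
\]
If $\Delta=0$, the left side is at most 1 and the right side is at least 4. If $\Delta\geq1$, then $|s_2|<d\Delta/2<s_1$, so the inequality fails again.
\end{pf}

\subsection{Arbitrary graphs}
Regular graphs of even girth and small excess are known to be bipartite \cite{BI}. Vertices of degree near $d/2$ allow odd cycles in our setting, and we remove these cycles by identifying vertices. We need one consequence of the K\H{o}v\'ari--S\'os--Tur\'an inequality \cite{KST}. That inequality says that, in a bipartite graph without 4-cycles, sets $X$ and $W$ in opposite parts are joined by at most $|X|\sqrt{|W|}+|W|$ edges.

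\begin{lemma}\label{mix}
Let $H$ be a bipartite graph without 4-cycles on at most $2d^2$ vertices. If $X$ and $Y$ lie in opposite parts and no edge joins them, then $H$ has at most $d^3+4d^2-|X||Y|/(3d)$ edges.
\end{lemma}
\begin{pf}
Name the parts and the sets so that $|U_1|\leq|U_2|$, $X\subseteq U_1$ and $Y\subseteq U_2$. Apply the inequality above to the pairs $(X,U_2\setminus Y)$ and $(U_1\setminus X,U_2)$. The number of edges is at most
\[
|U_1|\sqrt{|U_2|}-|X|\big(\sqrt{|U_2|}-\sqrt{|U_2|-|Y|}\big)+2|U_2| .
\]
The first term is at most $d^3$, and the difference of the square roots is at least $|Y|/(3d)$.
\end{pf}

\begin{Theorem}\label{twelve}
For all sufficiently large $d$, a graph of girth at least 6 and average degree greater than $d$ has at least $2d^2-d$ vertices. Consequently, for all sufficiently large $\gamma$, if an LDPC code has girth at least 12 and column weights at least $\gamma$, then every $(a,b)$ trapping set with $\frac ba<1$ satisfies
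\[
a\geq(\gamma-1)(2\gamma-3).
\]
For ETSs with a bipartite normal graph, this holds for every $\gamma\geq3$.
\end{Theorem}
\begin{pf}
The last assertion is Proposition \ref{bip}. For the others, suppose that $G$ is critical, has girth at least 6, and has $n<2d^2-d$. All implied constants below are absolute.

Let $R(v)$ be the set of vertices at distance 0 or 2 from $v$. By the girth condition, $R(v)$ is independent, and $R(v)\cap R(w)=\emptyset$ when $v\sim w$. We average over the edges as in \cite{AHL}. The mean of $|R(v)|+|R(w)|$ is
\[
2+\frac1m\sum_v\sum_{w\sim v}\deg v\,(\deg w-1)\geq2+2\prod_v\big(\deg v\,(\deg v-1)\big)^{\deg v/2m}\geq2\theta .
\]
Here we used the AM--GM inequality and the convexity of $\xi\log(\xi(\xi-1))$ for $\xi\geq2$. So there are disjoint independent sets $U_1,U_2$ with $|U_1|+|U_2|\geq2\theta$, and the set $Z$ of remaining vertices has $|Z|<d$. In particular $m>d\theta\geq d^3-d^2$.

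Since there is no 4-cycle, the degrees in $Z$ sum to at most $n+\binom{|Z|}2=O(d^2)$, and $Z$ spans $O(d^{3/2})$ edges. Thus $G-Z$ is bipartite with at least $d^3-O(d^2)$ edges.

Suppose that $z\in Z$ has at least $i$ neighbours in each of $U_1$ and $U_2$. All degrees exceed $d/2$, so $R(z)$ has at least $i(d/2-1)-d$ vertices in each of $U_1$ and $U_2$. As $R(z)$ is independent, Lemma \ref{mix} gives $i=O(\sqrt d)$. Add each $z\in Z$ to the part in which it has fewer neighbours. This gives a bipartition of the vertices with $O(d^{3/2})$ edges inside the parts.

Now take a bipartition with the least number $\beta$ of inside edges, so $\beta=O(d^{3/2})$. By Proposition \ref{bip}, $\beta\geq1$. By minimality, every vertex has more than $d/4$ neighbours in the opposite part. Let $v$ have $i$ neighbours in its own part. Then $R(v)$ has at least $id/4$ vertices in the opposite part, and at least $\frac d4(\frac d4-1)$ in the part of $v$. Lemma \ref{mix}, applied to the crossing edges, gives $i\leq C$ for an absolute constant $C$.

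The inside edges therefore contain a matching of size at least $\beta/(2C)$. For large $d$ we can choose such a matching with exactly $\ell=\lceil4\beta/d\rceil=O(\sqrt d)$ edges. We modify $G$ in three steps.
\begin{enumerate}
\item Delete all $\beta$ inside edges.
\item For every two matching edges, delete one edge from each path of length at most two which joins an end of one to an end of the other. There are at most four such paths.
\item Identify the two ends of each matching edge.
\end{enumerate}
The new graph is bipartite, and any two identified vertices are at distance at least three in it. So a double edge or a 4-cycle would contain at most one identified vertex. It would then give a cycle of length at most 5 in $G$, which is impossible.

We have lost $\ell$ vertices and, for large $d$, at most $\beta+2\ell^2\leq\ell d/2$ edges. Hence the surplus is still positive, which contradicts Proposition \ref{bip}.
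\end{pf}

When $d$ is a prime power, take the incidence graph of the $d^2$ points of the affine plane over $\mathbb F_d$, its $d^2$ non-vertical lines, and one vertical line. It is the normal graph of a $(2d^2+1,\,2d^2-d+1)$ ETS with column weight $d+1$ and girth at least 12. So for large prime powers $d$, the minimum size lies between $2d^2-d$ and $2d^2+1$, while the Moore number is $2d^2-2d+2$.

\section{Lower bounds for LDPC codes with any girth $g\geq10$}
We now connect the function $U$ of Section III with the order of the graph. One inequality covers both parities of the girth.

\begin{lemma}\label{count}
Let $d\geq3$, $h\geq5$ and $M=M(d,h)$. Let $G$ be a connected graph with minimum degree at least 2 and girth at least $h$. Then, for every vertex $v$,
\[
(d-2)(n-M)+s\geq\frac{(d-2)M+2}{d}\,U(v).
\]
\end{lemma}
\begin{pf}
Put $k=\lfloor h/2\rfloor$ and $T_j=(q^j-1)/(q-1)$. Let $S_j$ be the set of vertices at distance $j$ from $v$, and put $X_j=\sum_{u\in S_j}x_u$. Let $\ell_j$ be the number of edges between $S_{j-1}$ and $S_j$.

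For $1\leq j\leq k-1$, each vertex of $S_j$ has exactly one neighbour in $S_{j-1}$ and none in $S_j$. So $\ell_1=d+X_0$ and $\ell_{j+1}=q\ell_j+X_j$. Hence
\[
\ell:=\ell_1+\dots+\ell_k=dT_k+\sum_{j=0}^{k-1}X_jT_{k-j}.
\]
Let $W$ be the set of vertices at distance greater than $k$ from $v$. Each $u\in W$ has $x_u\geq-(q-1)$, and therefore $x_u(q^{k-\dist(u,v)}-1)\leq q-1$. It follows that
\begin{equation}\label{key}
q^kU(v)-s=\sum_ux_u\big(q^{k-\dist(u,v)}-1\big)\leq(q-1)\big(\ell-dT_k+|W|\big).
\end{equation}

If $h=2k+1$, then $\ell_j=|S_j|$ for all $j\leq k$, so $n=1+\ell+|W|$. Since $M=1+dT_k$, inequality (\ref{key}) reads $q^kU(v)\leq(d-2)(n-M)+s$. This is the assertion, because $(d-2)M+2=dq^k$.

If $h=2k$, we count edges instead. At least $|W|$ edges meet $W$, since all degrees are at least 2, and none of them is counted by $\ell$. So $\ell+|W|\leq m=(dn+s)/2$. Since $M=2T_k$, inequality (\ref{key}) gives
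\[
q^kU(v)\leq(q-1)\frac{d(n-M)+s}{2}+s=\frac d2\big((d-2)(n-M)+s\big).
\]
This is the assertion, because $(d-2)M+2=2q^k$.
\end{pf}

\begin{Theorem}\label{stab}
Let $d\geq3$ and $h\geq5$ be integers, and put
\[
\varepsilon_d=\frac{d-2}{d(d^2-d-1)} .
\]
A graph with girth at least $h$ and average degree at least $d$ is either $d$-regular or satisfies
\begin{equation}\label{final}
n\geq(1+\varepsilon_d)\,M(d,h)-\frac{2(1-\varepsilon_d)}{d-2}.
\end{equation}
\end{Theorem}
\begin{pf}
Suppose that $G$ is not $d$-regular. If some subgraph has positive surplus, we pass to a critical subgraph by Lemma \ref{reduce}. Otherwise $G$ and all of its components have surplus zero. In that case no vertex has degree at most 1, since deleting it would leave a positive surplus, and we pass to a component which is not $d$-regular.

In both cases we obtain a connected graph which is not $d$-regular, has minimum degree at least 2, and has $0\leq s\leq2$. By Proposition \ref{pot}, it has a vertex with $U(v)\geq d\varepsilon_d$. Lemma \ref{count} then gives
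\[
(d-2)(n-M)+2\geq\varepsilon_d\big((d-2)M+2\big),
\]
which is (\ref{final}).
\end{pf}

\begin{Theorem}\label{main}
Let an LDPC code have girth at least $g\geq10$, with $g$ even, and column weights at least $\gamma\geq4$. Then the size $a$ of every $(a,b)$ trapping set with $\frac ba<1$ is at least the right side of (\ref{final}) with $d=\gamma-1$ and $h=g/2$. In particular,
\[
a>\Big(1+\frac1{\gamma^2}\Big)M\Big(\gamma-1,\frac g2\Big)-\frac{2}{\gamma-3}.
\]
\end{Theorem}
\begin{pf}
The graph in Lemma \ref{reduce} $(i)$ has positive surplus, so it is not $d$-regular and Theorem \ref{stab} applies. Moreover $\varepsilon_d>(d+1)^{-2}$, because
\[
(d-2)(d+1)^2-d(d^2-d-1)=d^2-2d-2>0
\]
for $d\geq3$.
\end{pf}

Table I compares the bounds. For the smallest parameters, such as $\gamma=4$ and $g\leq16$, Theorem \ref{main} gives nothing beyond $a>M$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
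\hline
 & $\gamma=4$ & $\gamma=5$ & $\gamma=6$\\ \hline
$g=16$ & 17, 31, \textbf{31} & 55, 81, \textbf{83} & 129, 171, \textbf{175}\\ \hline
$g=20$ & 33, 63, \textbf{65} & 163, 243, \textbf{253} & 513, 683, \textbf{703}\\ \hline
$g=24$ & 65, 127, \textbf{133} & 487, 729, \textbf{761} & 2049, 2731, \textbf{2816}\\ \hline
\end{tabular}
\caption{Lower bounds on $a$: the bound of \cite{AS}, the bound $M+1$, and Theorem \ref{main}}
\end{table}

We do not claim that $\varepsilon_d$ is optimal, but there is a natural limit to further progress. Join two copies of a $d$-regular graph of girth at least $h$ and order $n$ by one edge. The result is the normal graph of a $(2n,2n-2)$ ETS with column weight $d+1$. So replacing $1+\varepsilon_d$ by a constant larger than 2 would improve the Moore bound for $d$-regular graphs of large girth by a constant factor. To our knowledge, that is an open problem.

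\section{Conclusion}
We studied trapping sets with $\frac ba<1$ in LDPC codes with column weights at least $\gamma$. For each fixed $\gamma\geq4$, their size exceeds the Moore bound by a factor of at least $1+\gamma^{-2}$ once the girth is large. For girth 10 and $\gamma\geq3$, we obtained $a\geq(\gamma-1)^2+\lfloor\frac{\gamma-1}2\rfloor+2$, which is attained for $\gamma=3,5,7$. For girth 12, we obtained $a\geq(\gamma-1)(2\gamma-3)$ for sufficiently large $\gamma$, and for all $\gamma\geq3$ in the case of ETSs with a bipartite normal graph. We have not computed the threshold on $\gamma$ in that result. In girths 10 and 12 the relative gain has order $1/\gamma$, and we do not know whether this order holds for every girth.

\end{document}
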